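\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}

\title{Optimal Aggregation of Product Ratings: Sufficiency, Misbehavior and the Majority Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rating site has to choose what the ``true quality'' of a product means, and it has to choose a rule
that recovers this quality from a sample of ratings, some of them fake. We ask which pair of choices
needs the \emph{fewest ratings}. We allow every definition of quality and every \emph{valid} rule,
meaning a rule that only displays a level which some honest user must have chosen. Products are drawn
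from a prior. For a nonparametric class of ``polarized'' priors we prove that the majority (plurality)
rule is asymptotically optimal, uniformly in the number of fake ratings. The class contains the
symmetric Dirichlet law of total mass one on every scale with at least four levels. We obtain the
minimum number of ratings with its sharp constant: for failure probability $\delta$ and $k$ fake
ratings, it passes from $C_0^2/\delta^2$ to $C_1k/\delta$ as $k$ crosses $1/\delta$. For resistance to
misbehavior our results are exact at every sample size. The majority rule is optimal for every
Schur-convex prior, and an explicit weighted majority rule is optimal for every Dirichlet prior with
parameters at most one. We also show that the majority rule is not optimal when the prior is too
concentrated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Review sites compress the ratings of a product into one label. The label can be wrong because few users
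have rated the product, or because some of the ratings are fake. Xie and Lui \cite{XL} modeled both
effects. They bounded the number of ratings that suffices for the \emph{majority rule}, which displays
the most frequent level, and for the \emph{average scoring rule}. From these bounds and from data they
recommended the majority rule.

Their comparison leaves open whether some third rule is better still. This is not a standard estimation
problem, because each rule comes with its own ground truth: the mode for the majority rule, the mean
for the average. A site is free to adopt whichever notion of quality is easiest to learn and hardest to
fake. So the optimization has to run over the rule and the ground truth together. We study two
questions: (a) \emph{which rule, with which definition of quality, is the most reliable?}
(b) \emph{how many ratings does the best choice need when some users misbehave?}

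We average over a prior on products, and we exclude rules that ignore the ratings by requiring the
displayed level to have an honest supporter. We make no assumption of symmetry, monotonicity or
smoothness on the rule or on the ground truth, and both may depend on the sample size. The contributions
are the following.
\begin{itemize}
\item We prove that, for polarized priors, no valid rule has asymptotically smaller failure probability
than the majority rule, whatever the number of fake ratings. When sampling noise is not negligible,
the mode is asymptotically the only optimal definition of quality
\emph{(Theorem \ref{thm:main}, the main result)}.
\item We determine the minimum number of ratings over all valid rules, with its leading constant
\emph{(Theorems \ref{thm:maj} and \ref{thm:number})}.
\item We find an exactly optimal rule against misbehavior for all numbers of honest and fake ratings.
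It is the majority rule for Schur-convex priors, and a weighted majority rule for skewed Dirichlet
priors \emph{(Theorems \ref{thm:exact} and \ref{thm:skew})}.
\item We show that some hypothesis on the prior is needed, and that the lower bounds extend to rules
that read time stamps or ranked ballots \emph{(Theorem \ref{thm:nec} and Proposition \ref{prop:marks})}.
\end{itemize}

The model is set up in \S\ref{sec:model} and the theorems are stated in \S\ref{sec:analysis}. Richer
inputs are treated in \S\ref{sec:marks}. We discuss earlier work in \S\ref{sec:related} and the
remaining questions in \S\ref{sec:conclusion}. The appendix contains the proofs of the theorems.

\section{Mathematical Model}
\label{sec:model}

Ratings take values in $\{1,\dots,m\}$, where $m\ge2$. A product is a point $\theta$ of the probability
simplex $\Delta$, and $\theta_j$ is the probability that an honest user gives it level $j$. We write
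$\theta_{(1)}\ge\theta_{(2)}$ for its two largest coordinates and $e_1,\dots,e_m$ for the unit vectors.
Let $H_n$ be the set of \emph{histograms} of size $n$, that is, of nonnegative integer vectors with sum
$n$.

The product $\theta$ is drawn from a prior with density $w$ with respect to
$d\theta_1\cdots d\theta_{m-1}$. Then $n$ honest users rate it independently. Their histogram is
$X\in H_n$, and $\pi_n(x)=\Pr[X=x]$. Finally, misbehaving users who know $\theta$, $X$ and the rule add
any histogram $y$ of size at most $k$, where $0\le k<n$.

\medskip\noindent{\bf $\bullet$ Valid rules.} A rule $g$ maps each observed histogram $\tilde x$ to a
level, or abstains. It is \emph{valid} if $g(\tilde x)=j$ implies $\tilde x_j>k$. Thus fake ratings
alone can never put a label on a product. For $k=0$, validity says that the displayed level occurs among
the ratings.

\medskip\noindent{\bf $\bullet$ Ground truth.} A definition of quality is any measurable map
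$\ell:\Delta\to\{1,\dots,m\}$.

\medskip\noindent{\bf $\bullet$ Performance.} The honest histograms on which $g$ is sure to display $j$
form the set
\[
S_j=\{x\in H_n:\ g(x+y)=j\text{ for all $y$ of size at most }k\}.
\]
The \emph{failure probability} and the \emph{manipulability} are
\[
F(g,\ell)=\Pr[X\notin S_{\ell(\theta)}],\qquad R(g)=\Pr[X\notin S_1\cup\dots\cup S_m].
\]
Clearly $R\le F$. Let $F^*(n,k)$ and $R^*(n,k)$ be their infima over all valid $g$ and all $\ell$.

\medskip\noindent{\bf $\bullet$ Majority rule.} It displays the level with the largest count, breaks
ties toward the smallest index, and abstains if that count is at most $k$. Its ground truth is the mode
$\arg\max_j\theta_j$. Its failure probability and manipulability are denoted by $F^M(n,k)$ and
$R^M(n,k)$.

\medskip\noindent{\bf Remark:} Without validity, a constant rule with a constant ground truth would
never fail. The average, the median and any other score become valid when rounded to the nearest level
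with more than $k$ ratings. The raw average is not valid, and our theorems do not apply to it.

\subsection{Model for the product population}

Xie and Lui use a Dirichlet law, with parameters summing to one, for the variation among the users of a
single product. We use the Dirichlet family for the variation among products. Let
$w_\alpha\propto\prod_j\theta_j^{\alpha-1}$ be the symmetric Dirichlet density, and let $A=m\alpha$ be
its total mass.

A function on $\Delta$ is \emph{Schur-convex} if it is symmetric and does not decrease when two
coordinates move apart with their sum fixed. We call a prior \emph{polarized} if
\begin{equation}
w=h\,w_\alpha,\qquad 0<\alpha\le\frac{3}{2(m+2)},
\label{eq:polar}
\end{equation}
where $h$ is positive, $C^1$ and Schur-convex on the closed simplex. Such a prior favors products on
which users agree at least as strongly as $w_\alpha$ does. The symmetric Dirichlet law with $A=1$ is
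polarized for every $m\ge4$. This includes the 5-level and 12-level scales studied in \cite{XL}.

\section{Theoretical Analysis}
\label{sec:analysis}

We first compute the performance of the majority rule, then compare it with all valid rules, and then
turn to other priors. The scale and the prior are fixed in every limit $n\to\infty$ or $\delta\to0$.
We write $Z$ for a standard normal variable, and $\phi,\Phi$ for its density and distribution function.

\subsection{Majority rule}

The majority rule fails on products whose top two levels are nearly tied. Define the \emph{tie measure}
$\nu$ on $[1/m,1/2]$ by
\[
\int f\,d\nu=\lim_{r\downarrow0}\frac1r\,\E\big[f(\theta_{(1)})\,\one\{\theta_{(1)}-\theta_{(2)}<r\}\big]
\]
for continuous $f$. Put
\[
G(n,k)=\frac1n\int\E\big(k+\sqrt{2nt}\,Z\big)_+\,d\nu(t),\quad
C_0=\int\sqrt{t/\pi}\,d\nu(t),\quad C_1=\int d\nu,
\]
\[
\psi_0(s)=\frac{1/2-\alpha}{\sqrt s}+\Big(A-\frac12\Big)\sqrt s,\qquad
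\psi_1(s)=\frac{1-\alpha}{s}+A-1 .
\]

\begin{theorem}[Failure Probability]
\label{thm:maj}
Let $w=h\,w_\alpha$, where $\alpha>0$ and $h$ is positive, symmetric and $C^1$ on $\Delta$. Then $\nu$
is a finite nonzero measure, and $F^M(n,k)\sim G(n,k)$ as $n\to\infty$ with $k/n\to0$. If $h=1$, then
$C_0=\E\psi_0(\theta_{(1)})/\sqrt\pi$ and $C_1=\E\psi_1(\theta_{(1)})$.
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{app:maj}.\done

\subsection{All valid rules}

\noindent{\bf Analysis of Misbehavior Alone:} Manipulability can be minimized exactly.

\begin{theorem}[Resisting Misbehavior]
\label{thm:exact}
If the prior density is Schur-convex, then for all $0\le k<n$,
\[
R^*(n,k)=R^M(n,k)=1-\sum_{z\in H_{n-k}}\ \max_{j:\,z_j\ge1}\pi_n(z+ke_j).
\]
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{app:exact}.\done

\noindent{\bf Analysis of Sampling Noise with Misbehavior:} Theorem \ref{thm:exact} gives no information
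when all users are honest, since then $R^*=0$. The main theorem covers the honest case, the case where
fake ratings dominate, and everything between.

\begin{theorem}[Optimality of the Majority Rule]
\label{thm:main}
For every polarized prior,
\[
\lim_{n\to\infty}\ \max_{0\le k<n}\ \frac{F^M(n,k)}{F^*(n,k)}=1 .
\]
Moreover, let $k=O(\sqrt n)$. If valid rules $g_n$ and ground truths $\ell_n$ satisfy
$F(g_n,\ell_n)\sim F^*(n,k)$, then $\Pr[\ell_n(\theta)=\arg\max_j\theta_j]\to1$.
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{app:main}.\done

\noindent{\bf Remark:} The idea of the proof is as follows. Two histograms that confidently receive
different labels must be far apart, both in the number of ratings and in statistical distance. So the
region labeled $j$ can be pulled away from the vertex $e_j$, for all $j$ at once, without creating
overlaps. The prior mass gained by this motion bounds the mass on which the rule is unreliable. We choose
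the speeds so that, at each product, the gain is smallest when the label is the mode.

Let $n^*(\delta,k)$ be the least $n>k$ with $F^*(n,k)\le\delta$. Define $n^M(\delta,k)$ in the same way
from $F^M$.

\begin{theorem}[Minimum Number of Ratings]
\label{thm:number}
Let the prior be polarized, let $\delta\to0$, and let $k=k(\delta)\ge0$ be arbitrary. Then
$n^*(\delta,k)\sim n^M(\delta,k)\sim N$, where $N$ is the positive real solution of $G(N,k)=\delta$. In
particular,
\[
n^*(\delta,k)\sim\frac{C_0^2}{\delta^2}\ \text{ if }k\delta\to0,\qquad
n^*(\delta,k)\sim\frac{C_1k}{\delta}\ \text{ if }k\delta\to\infty .
\]
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{app:number}.\done

\noindent{\bf Remark:} The bounds of \cite{XL} grow like $\ln(1/\delta)$ because they concern one product
with a fixed gap between its top two levels. Here $\delta$ is the fraction of a whole catalog that is
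mislabeled. Near ties then force polynomial growth, and no redefinition of quality avoids it. The
theorem also shows that $o(1/\delta)$ fake ratings per product cost nothing to first order.

\subsection{Other priors}

Ratings are often skewed toward one level. For a Dirichlet prior with parameters
$\alpha_1,\dots,\alpha_m$ and total mass $A=\sum_j\alpha_j$, put
\[
s_j(a)=\prod_{i=1}^k\Big(1-\frac{1-\alpha_j}{a+i}\Big),\qquad
\beta=\prod_{i=1}^k\frac{n-k+i}{n-k+i-1+A}.
\]

\begin{algorithm}[htb]
\caption{Weighted majority rule}
\label{alg:weighted}
\begin{algorithmic}[1]
\REQUIRE observed histogram $\tilde x$, budget $k$, parameters $\alpha_1,\dots,\alpha_m$
\STATE Discard every level $j$ with $\tilde x_j\le k$. If no level remains, abstain.
\STATE Display the remaining level with the largest $s_j(\tilde x_j-k)$. Break ties toward the larger
count, and then toward the smaller index.
\end{algorithmic}
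\end{algorithm}

\begin{theorem}[Skewed Priors]
\label{thm:skew}
Let the prior be Dirichlet with all $\alpha_j\le1$. For all $0\le k<n$, Algorithm \ref{alg:weighted}
attains
\[
R^*(n,k)=1-\beta\sum_{z\in H_{n-k}}\pi_{n-k}(z)\max_{j:\,z_j\ge1}s_j(z_j).
\]
With a suitable ground truth, its failure probability is at most $F^*(n,k)+2^me^{-k^2/(2n)}$.
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{app:exact}.\done

\noindent{\bf Remark:} The theorem covers every parameter vector that sums to one, and then $\beta=1$.
For $k=1$ the rule maximizes $\tilde x_j/(1-\alpha_j)$ over the remaining levels.

\begin{theorem}[Limits of the Majority Rule]
\label{thm:nec}
Let the prior be $w_\alpha$.
\begin{enumerate}
\item[(a)] If $\alpha>1$ and $k=o(n)$, or if $\alpha>1/2$ and $k=0$, then $F^M(n,k)/F^*(n,k)\to\infty$.
\item[(b)] There is an absolute constant $A_0$ such that $\liminf_nF^M(n,0)/F^*(n,0)>1$ whenever
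$A\ge A_0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{app:nec}.\done

\noindent{\bf Remark:} Condition (\ref{eq:polar}) reads $A\le 3m/(2m+4)$. By (b), it is sharp up to a
factor that does not depend on $m$.

\section{Rules with Richer Inputs}
\label{sec:marks}

Suppose that the $r$-th honest rating of level $j$ carries a \emph{mark} $\xi_{j,r}$, and that the array
$\xi$ is independent of $(\theta,X)$. A rule now sees the multiset of pairs (level, mark). It may also
use a public random seed, which we regard as part of $\xi$. Misbehaving users know $\xi$ and choose their
own marks, and the ground truth may depend on both $\theta$ and $\xi$. Validity is defined as before.

\begin{proposition}
\label{prop:marks}
Allowing marks changes neither $F^*(n,k)$ nor $R^*(n,k)$.
\end{proposition}

\noindent{\bf Proof:} A rule may ignore the marks, so the infima do not increase. Conversely, fix $\xi$
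and restrict the misbehaving users to the next unused marks of each level. The input is then determined
by the observed histogram. We obtain a valid rule and a ground truth in the sense of \S\ref{sec:model},
and the law of $(\theta,X)$ is unchanged. Averaging over $\xi$ finishes the proof.\done

Independent uniform marks model time stamps. For another example, take an election with $m$ candidates
in which the distribution of the ranked ballots is symmetric Dirichlet with total mass $A$. This is the
P\'olya--Eggenberger urn model. Let the level be the first choice and the mark be the rest of the
ranking. By the aggregation property of the Dirichlet law, the first-choice shares have density
$w_{A/m}$ and are independent of the marks. Hence, among all ranked voting rules whose winner has more
than $k$ first places, plurality is exactly the most resistant to $k$ added ballots when $A\le m$. It
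asymptotically minimizes the failure probability when $A\le3m/(2m+4)$.

\section{Related Work}
\label{sec:related}

The rating model and the comparison of two rules come from Xie and Lui \cite{XL}. Selecting the most
probable cell of a multinomial is a classical problem \cite{BEM}. Optimality of the natural selection
rule among symmetric rules goes back to Bahadur and Goodman \cite{BG}; see \cite{DGGN} for a recent
refinement. In those results the target is fixed in advance. Berker et al.\ \cite{BACS} propose choosing
an aggregation rule by its consistency under resampling, which is close in spirit to our objective.
Guo and Kong \cite{GK} find optimal aggregators of binary reports with adversarial experts. Maus, Peters
and Storcken \cite{MPS} minimize the number of profiles open to strategic voting.

For uniformly random votes and two candidates, majority is asymptotically the most noise-stable balanced
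rule with low influences \cite{MOO}. The analogous conjecture for plurality is equivalent to a Gaussian
partition problem \cite{IM}. Milman and Neeman \cite{MN} solved the perimeter version of that problem,
while a recent preprint of Lu \cite{Lu} disproves the conjecture for positive correlation and many
candidates. Heilman \cite{Hei} presents the adversarial optimality of two-candidate majority and asks
for a version with more candidates. Our theorems are counterparts of these statements in a different
model, with random vote shares and with validity in place of balance. They do not settle the questions
for uniform votes.

The closest mathematical work is that of Mirzakhani and Vondr\'ak \cite{MV}. They prove that the Voronoi
partition has the least Euclidean boundary among Sperner-admissible partitions of the simplex, and they
prove a lattice analogue. Translating the $j$-th part along $-e_j$ is their idea, and the lower bound of
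Theorem \ref{thm:exact} for the uniform prior and $k=1$ is essentially their Proposition 1. Their
setting has no prior weight and no sampling noise. Using one vector field per label is the method of
paired calibrations of Lawlor and Morgan \cite{LM}, and the pointwise minimization that results
resembles Myerson's use of virtual values \cite{Mye}. Theorem \ref{thm:main} adds three ingredients: a
reduction from sampling error to separated sets, fields that handle noise and misbehavior together, and
a boundary estimate for arbitrary valid rules. Our validity condition corresponds to strong validity in
distributed consensus \cite{Nei}. The competitor in Theorem \ref{thm:nec}(b) is the exponential-clock
form \cite{BNS} of the rounding of Kleinberg and Tardos \cite{KT}.

\section{Conclusion}
\label{sec:conclusion}

For polarized priors, the majority rule asymptotically needs the fewest ratings among all valid rules
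and all definitions of quality, for any amount of misbehavior. Against misbehavior alone it is exactly
optimal for every Schur-convex prior, and a weighted version is exactly optimal for skewed Dirichlet
priors with parameters at most one.

Several questions remain. We have not found the exact value of $\alpha$ at which optimality ends for
honest ratings. In particular, Theorem \ref{thm:main} does not cover $A=1$ with $m\le3$. We have not
identified the best rule for skewed priors when $k=O(\sqrt n)$. Whether a given catalog is polarized is
an empirical question that we have not examined.

\appendix
\section{Appendix}

For every valid rule,
\begin{equation}
x\in S_j\ \Rightarrow\ x_j>k,\qquad
x\in S_i,\ x'\in S_j,\ i\ne j\ \Rightarrow\ \|x-x'\|_1>2k.
\label{eq:sep}
\end{equation}
The first statement is validity. If the second failed, the coordinatewise maximum of $x$ and $x'$ could
be reached from each of them by adding at most $k$ ratings, and it would receive two labels.

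Let $D_j$ be the derivative in the direction $e_j-\theta$. For $w=h\,w_\alpha$ and a locally Lipschitz
function $v$, define almost everywhere
\begin{equation}
L_jv=-\frac{\operatorname{div}\big(w\,v\,(e_j-\theta)\big)}{w}
=v\big(\psi_1(\theta_j)-D_j\log h\big)-D_jv .
\label{eq:L}
\end{equation}
The divergence is taken in the affine hull of $\Delta$. The second form follows from
$\operatorname{div}(e_j-\theta)=1-m$ and $D_j\log w_\alpha=(\alpha-1)(1/\theta_j-m)$.

\subsection{Proof of Theorem \ref{thm:maj}}
\label{app:maj}

Write $\theta=(t,(1-t)\omega)$, where $\omega$ is a probability vector on the levels $2,\dots,m$. Under
$w_\alpha$ the variables $t$ and $\omega$ are independent, and $t$ has density
$q(t)\propto t^{\alpha-1}(1-t)^{A-\alpha-1}$. Put $t_0=\max\omega/(1+\max\omega)\in[1/m,1/2]$. Level 1
is the unique mode exactly when $t>t_0$, and then $\theta_{(1)}-\theta_{(2)}=(t-t_0)/(1-t_0)$. By
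symmetry,
\begin{equation}
\int f\,d\nu=m\,\E_\omega\big[(1-t_0)\,q(t_0)\,h(t_0,\omega)\,f(t_0)\big].
\label{eq:nu}
\end{equation}
So $\nu$ is finite and nonzero.

In these coordinates $D_1=(1-t)\partial_t$. For $v\in C^1[1/m,1]$, regarded as a function of
$\theta_{(1)}$, formula (\ref{eq:L}) gives $qh\,L_1v=-\partial_t[(1-t)qhv]$ on $t>t_0$. Integrate from
$t_0$ to $1$. With $p$ denoting the mode of $\theta$, we get
\begin{equation}
\E[L_pv]=\int v\,d\nu .
\label{eq:parts}
\end{equation}
For $h=1$, the choices $v=\sqrt t$ and $v=1$ give the formulas for $C_0$ and $C_1$.

Now let $\eps=(k+\sqrt n)/n$. It suffices to treat subsequences on which $k/(n\eps)\to a$ and
$\sqrt n/(n\eps)\to b$, so that $a+b=1$. Fix $\omega$ with a unique largest coordinate, at level $j$,
and put $t=t_0+(1-t_0)\eps r$ with $r>0$. Conditionally on this product, $(X_1-X_j)/(n\eps)$ converges
in law to $r-b\sqrt{2t_0}\,Z$. For $i\ne1,j$, the ratio $(X_1-X_i)/(n\eps)$ tends to infinity in
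probability.

The rule fails if $X_1-X_j<k$, and it succeeds if $X_1-X_i>k$ for all $i\neq1$. Hence the conditional
failure probability tends to $\Pr[r\le a+b\sqrt{2t_0}Z]$ for almost every $r$. By Hoeffding's inequality
it is at most $m\exp(-(r-1)_+^2/2)$. In particular, the range $t\ge3/4$, where $r\ge1/(2\eps)$,
contributes $o(\eps)$. On $[1/m,3/4]$ the density $qh$ is bounded. Dominated convergence and
(\ref{eq:nu}) give
\[
F^M(n,k)/\eps\ \longrightarrow\ \int\E\big(a+b\sqrt{2t}\,Z\big)_+d\nu(t)>0 .
\]
This is also the limit of $G(n,k)/\eps$.\done

\subsection{Proofs of Theorems \ref{thm:exact} and \ref{thm:skew}}
\label{app:exact}

\noindent{\bf A bound for every prior.} By (\ref{eq:sep}), the sets $S_j-ke_j$ are disjoint subsets of
$H_{n-k}$, and $z_j\ge1$ on the $j$-th of them. Therefore
\begin{equation}
1-R(g)\le\sum_{z\in H_{n-k}}\ \max_{j:\,z_j\ge1}\pi_n(z+ke_j).
\label{eq:shift}
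\end{equation}

\noindent{\bf When it is attained.} Suppose we have keys $\mathrm{key}_j(a)$, for integers $a\ge1$, that
lie in a totally ordered set, increase with $a$, and never coincide for different $j$. Say that $j$
\emph{wins at} $z$ if it has the largest $\mathrm{key}_j(z_j)$ among the levels with $z_j\ge1$. Consider
the valid rule that displays the largest $\mathrm{key}_j(\tilde x_j-k)$ among the levels with
$\tilde x_j>k$.

Let $j$ win at $z\in H_{n-k}$, and let $\tilde x=z+ke_j+y$ with $y$ of size at most $k$. Then
$\tilde x_j-k\ge z_j$, and $\tilde x_i-k\le z_i$ for $i\ne j$. So the rule displays $j$, and
$z+ke_j\in S_j$. Consequently the rule attains (\ref{eq:shift}), provided that the winner at each $z$
attains the maximum in (\ref{eq:shift}).

\medskip\noindent{\bf Schur-convex priors.} The majority rule has the lexicographic keys $(a,-j)$. We
must show that $z_i\ge z_j$ implies $\pi_n(z+ke_i)\ge\pi_n(z+ke_j)$.

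The number $\pi_n(x)$ equals $n!/(n+m-1)!$ times the mean of $w$ under the Dirichlet law with parameters
$x_l+1$. Under that law, $Y=\frac12|\log(\theta_i/\theta_j)|$ is independent of
$(\theta_l)_{l\ne i,j}$, and the law of the latter depends on $x_i,x_j$ only through their sum. The
density of $Y$ is proportional to
\[
\cosh\big((x_i-x_j)y\big)\big/(\cosh y)^{x_i+x_j+2}.
\]
If $|d|\ge|d'|$, then $\cosh(dy)/\cosh(d'y)$ is nondecreasing on $y>0$. So $Y$ increases stochastically
with $|x_i-x_j|$ when $x_i+x_j$ is fixed. Given the other coordinates, $w$ is a nondecreasing function
of $Y$. Since $|z_i-z_j+k|\ge|z_i-z_j-k|$, the required inequality follows. This proves Theorem
\ref{thm:exact}.

\medskip\noindent{\bf Dirichlet priors.} Here
\[
\pi_n(x)=\frac{n!\,\Gamma(A)}{\Gamma(n+A)}\prod_j\frac{\Gamma(x_j+\alpha_j)}{x_j!\,\Gamma(\alpha_j)},
\]
and so
\begin{equation}
\pi_n(z+ke_j)=\beta\,s_j(z_j)\,\pi_{n-k}(z).
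\label{eq:ratio}
\end{equation}
If $\alpha_j\le1$, then $s_j$ is nondecreasing. The lexicographic keys $(s_j(a),a,-j)$ therefore meet
all the conditions above, and they define Algorithm \ref{alg:weighted}. This gives the formula for
$R^*$.

For this rule, put $\ell(\theta)=j$ if $\|n\theta-x\|_1\le k$ for some $x\in S_j$. By (\ref{eq:sep})
there is at most one such $j$. If there is none, put $\ell(\theta)=1$. Then
$F\le R^*+\Pr[\|X-n\theta\|_1>k]$. On the last event, some set of levels exceeds its expected count by
more than $k/2$. Hoeffding's inequality bounds its probability by $2^me^{-k^2/(2n)}$. Since
$R^*\le F^*$, Theorem \ref{thm:skew} follows.\done

We record one consequence. Under $w_\alpha$ with $\alpha\le1$, and for $z\in H_{n-k}$,
\[
\beta s_j(z_j)\le\beta s_j(n-k)\le\Big(1-\frac{A-\alpha}{n+A}\Big)^k .
\]
A polarized density is at least a constant multiple of $w_\alpha$. So for each polarized prior there is
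$c_*>0$ such that
\begin{equation}
R^*(n,k)\ge c_*k/n\qquad\text{for all }0\le k<n.
\label{eq:linear}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

It suffices to consider sequences $k=k(n)$ along which $k/\sqrt n$ converges in $[0,\infty]$.

Suppose first that $k/\sqrt n\to\infty$. If $X\in S_j$ for the majority rule, then $j$ is the majority
label of $X$. By Theorems \ref{thm:maj} and \ref{thm:exact},
\[
F^M(n,k)\le R^M(n,k)+F^M(n,0)\le F^*(n,k)+O(n^{-1/2}).
\]
By (\ref{eq:linear}), the last term is $o(F^*)$. This settles the first case.

From now on, $\eps=n^{-1/2}$ and $k\eps\to\kappa\in[0,\infty)$. Take any valid rules and any ground
truths, depending on $n$, and let $F$ be their failure probability. By Theorem \ref{thm:maj}, we must
prove that
\begin{equation}
\liminf F/\eps\ \ge\ C(\kappa):=\int\E\big(\kappa+\sqrt{2t}\,Z\big)_+d\nu(t).
\label{eq:goal}
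\end{equation}
We may assume that $F=O(\eps)$. We need three lemmas. The first uses validity to limit how often a rule
can display a level that has few supporters.

\begin{lemma}[Boundary Estimate]
\label{lem:hardy}
There is a constant $C$, depending only on the prior, such that for all large $n$ and each $j$,
\[
\E\Big[\one\{X\in S_j,\ X_j\le n/4\}\Big(\frac1{\sqrt{X_j}}+\frac k{X_j}\Big)\Big]
\le C\Big(F+\frac kn\Big).
\]
\end{lemma}

\noindent{\bf Proof:} Since $h$ is bounded above and below, we may take $w=w_\alpha$. In this proof,
$c$ and $C$ denote positive constants that depend only on $m$ and $\alpha$.

\emph{The term $k/X_j$.} For $x_j>k$ we have
\[
\frac1{s_j(x_j-k)}=\prod_{i=1}^k\Big(1+\frac{1-\alpha}{x_j-k+i-1+\alpha}\Big)\ge1+\frac{(1-\alpha)k}{x_j}.
\]
The sets $S_j-ke_j$ are disjoint, so their $\pi_{n-k}$-masses sum to at most one. By (\ref{eq:ratio}),
\[
1-R+(1-\alpha)\sum_j\E\big[\one\{X\in S_j\}\,k/X_j\big]\le\beta\le\frac n{n-k}.
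\]
Since $R\le F$, this gives the bound for this term.

\emph{The term $1/\sqrt{X_j}$.} Put $a(x)=\Pr[X\in S_j\mid X_j=x]$ and
$b(s)=\Pr[\ell(\theta)=j\mid\theta_j=s]$. The relative shares $\theta_i/(1-\theta_j)$, $i\neq j$, are
independent of $(\theta_j,X_j)$. So $a(X_j)$ and $b(\theta_j)$ are also the probabilities of the two
events given the pair $(\theta_j,X_j)$. If exactly one of the two events occurs, the rule fails. Hence
\begin{equation}
F\ge\E|a(X_j)-b(\theta_j)| .
\label{eq:oned}
\end{equation}

For integers $0\le r\le\sqrt n/2$, let $J_r$ be the set of integers in $[r^2,(r+1)^2)$, and let
$I_r=[r^2/n,(r+1)^2/n)$. For large $n$ we have $I_r\subset[0,1/2]$. Let $a_r$ and $b_r$ be the uniform
averages of $a$ over $J_r$ and of $b$ over $I_r$. Validity gives $a_0=0$.

For $r\ge1$ put $\rho_r=n^{-\alpha}r^{2\alpha-1}$. The density of $\theta_j$ on $I_r$ is at least
$c\rho_r/|I_r|$. For $s\in I_r$ and $x\in J_{r-1}\cup J_r$ we have $|x-ns|\le4r$. Stirling's formula,
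with the relative entropy bounded by the $\chi^2$-divergence, gives
\[
\Pr[X_j=x\mid\theta_j=s]\ge\frac c{\sqrt{x+1}}\exp\Big(-\frac{(x-ns)^2}{ns(1-s)}\Big)\ge\frac {c'}r .
\]
Both $J_{r-1}$ and $J_r$ have at least $r$ elements. So (\ref{eq:oned}) and Jensen's inequality give
\[
F\ge c\sum_{r\ge1}\rho_r\big(|a_r-b_r|+|a_{r-1}-b_r|\big)\ge c\sum_{r\ge1}\rho_r|a_r-a_{r-1}| .
\]

The law of $X_j$ is beta-binomial, and Stirling's formula gives, for any $\alpha>0$,
\begin{equation}
\Pr[X_j=x]\le Cn^{-\alpha}(x+1)^{\alpha-1}\qquad(0\le x\le n/2).
\label{eq:betabin}
\end{equation}
Thus $\Pr[X_j\in J_r]\le C\rho_r$. Since $\alpha<1/2$, we have $\sum_{r\ge i}\rho_r/r\le C\rho_i$. The
expectation to be bounded is therefore at most
\[
C\sum_{r\ge1}\frac{\rho_r}r\,a_r\le C\sum_{i\ge1}|a_i-a_{i-1}|\sum_{r\ge i}\frac{\rho_r}r\le C'F .
\]
\done

We now transfer the sets $S_j$ to the simplex. Let $[\theta]\in H_n$ be the histogram whose first $m-1$
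coordinates are $\lfloor n\theta_l\rfloor$, and put $B_j=\{\theta:[\theta]\in S_j\}$. By Stirling's
formula and the continuity of $h$,
\begin{equation}
\pi_n(x)\sim n^{1-m}w(x/n)\sim\Pr\big[[\theta]=x\big],
\label{eq:local}
\end{equation}
uniformly for $x/n$ in a compact subset of the interior $\Delta^\circ$.

For real $c$, let $U(c)$ be the set of $x\in H_n$ such that the probability of failure given $X=x$ is
at least $\Phi(-c)$. This set contains every histogram outside $\bigcup_jS_j$. Since $\Phi(-Z)$ is
uniform on $(0,1)$, and by Markov's inequality,
\begin{equation}
F=\int\Pr[X\in U(c)]\,\phi(c)\,dc,\qquad\Pr[X\in U(c)]\le\frac F{\Phi(-c)} .
\label{eq:layers}
\end{equation}

\begin{lemma}[Shifting]
\label{lem:shift}
Fix $c\in\mathbb R$ and $0<\tau<1$. Let $v_1,\dots,v_m\ge0$ be Lipschitz functions that do not depend on
$n$ and vanish outside a compact set $K\subset\Delta^\circ$. Suppose that at each $\theta$ one of the
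following holds:
\begin{enumerate}
\item[(i)] $v_j\le(1-\tau)\kappa$ for all $j$;
\item[(ii)] $c>0$, and $v_j\le(1-\tau)c\sqrt{2\theta_j}$ for all $j$.
\end{enumerate}
Then $\Pr[X\in U(c)]/\eps\ge\sum_j\E[\one_{B_j}L_jv_j]-o(1)$.
\end{lemma}

\noindent{\bf Proof:} Put $V_j=v_j\,(e_j-\theta)$ and $T_j(\theta)=\theta+\eps V_j(\theta)$. For large
$n$, the map $T_j$ is a bi-Lipschitz bijection of the affine hull of $\Delta$. It is the identity outside
$K$, so it maps $K$ onto $K$. Let
\[
B_j'=\{\theta\in K:\ [\theta]\in S_j\setminus U(c)\}.
\]

\emph{The sets $T_j^{-1}B_j'$ are disjoint for large $n$.} Suppose not. Along a subsequence there are
fixed $i\ne j$ and points $\theta^n\to\theta^*\in K$ such that
\[
x=[T_i\theta^n]\in S_i\setminus U(c),\qquad x'=[T_j\theta^n]\in S_j\setminus U(c),
\]
and such that the same one of (i) and (ii) holds at every $\theta^n$. Note that
$x-x'=\sqrt n\,(V_i-V_j)(\theta^n)+O(1)$.

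\noindent{\bf Case (i).} If $\kappa=0$, then $x=x'$, which is impossible. Let $\kappa>0$, and say
$v_i\ge v_j$. Then $V_i-V_j=v_ie_i-\big(v_je_j+(v_i-v_j)\theta\big)$ is a difference of two nonnegative
vectors of mass $v_i$. So for large $n$,
\[
\|x-x'\|_1\le2(1-\tau)\kappa\sqrt n+O(1)\le2k,
\]
which contradicts (\ref{eq:sep}).

\noindent{\bf Case (ii).} The vectors $(x-x')/\sqrt n$ converge to $d=(V_i-V_j)(\theta^*)$. With $v_i$
and $v_j$ evaluated at $\theta^*$,
\[
\|d\|_*^2:=\sum_l\frac{d_l^2}{\theta^*_l}=\frac{v_i^2}{\theta^*_i}+\frac{v_j^2}{\theta^*_j}-(v_i-v_j)^2
\le4(1-\tau)^2c^2 .
\]
The posterior density given $X=x$ is proportional to $h(\theta)\prod_l\theta_l^{x_l+\alpha-1}$. Since
$h$ is positive and continuous, this law is within $o(1)$ in total variation of the corresponding
Dirichlet law. By Stirling's formula and Scheff\'e's lemma, the posterior law of $\sqrt n(\theta-x/n)$
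converges in total variation to the Gaussian law with density proportional to
$\exp(-\|\cdot\|_*^2/2)$ on the zero-sum hyperplane. Given $X=x'$, the law of the same variable
converges to the translate of this Gaussian by $-d$. The total variation distance between the two
posteriors therefore tends to
\[
2\Phi(\|d\|_*/2)-1<2\Phi(c)-1 .
\]
But the event $\{\ell(\theta)=i\}$ has probability greater than $\Phi(c)$ given $X=x$, and less than
$\Phi(-c)$ given $X=x'$. So the distance exceeds $2\Phi(c)-1$, a contradiction.

\emph{Comparing masses.} The density of $T_j\theta$ is $(w/\det\nabla T_j)\circ T_j^{-1}$. The function
$w$ is $C^1$ near $K$, and $\det\nabla T_j=1+\eps\operatorname{div}V_j+O(\eps^2)$ almost everywhere.
Also, $(\operatorname{div}V_j)\circ T_j^{-1}\to\operatorname{div}V_j$ in $L^1$, as one sees by
approximating $\operatorname{div}V_j$ with continuous functions. So the density equals
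$w-\eps\operatorname{div}(wV_j)+o(\eps)$ in $L^1(K)$. Disjointness now gives
\[
\Pr[\theta\in K]\ge\sum_j\Pr[T_j\theta\in B_j']
=\sum_j\Pr[\theta\in B_j']+\eps\sum_j\E[\one_{B_j'}L_jv_j]+o(\eps).
\]
The set $K\setminus\bigcup_jB_j'$ consists of the $\theta\in K$ with $[\theta]\in U(c)$. By
(\ref{eq:local}), its mass is at most $(1+o(1))\Pr[X\in U(c)]$, which is $O(\eps)$ by
(\ref{eq:layers}). The functions $L_jv_j$ are bounded and vanish outside $K$, so replacing $B_j'$ by
$B_j$ changes the expectations by $o(1)$. The lemma follows.\done

We next choose the speeds. Write $t=\theta_{(1)}$, and let $p$ be the mode, which is unique almost
everywhere. Put
\begin{equation}
u=\frac\kappa{\sqrt{2t}},\qquad\lambda(t)=\sqrt2\,\phi(u),\qquad\mu(t)=\kappa\,\Phi(u),\qquad
\bar v_j=\lambda(t)\sqrt{\theta_j}+\mu(t).
\label{eq:speeds}
\end{equation}
Then $\bar v_p=\E(\kappa+\sqrt{2t}Z)_+$. The function $L_p\bar v_p$ is bounded, and (\ref{eq:parts})
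gives
\begin{equation}
\E[L_p\bar v_p]=C(\kappa).
\label{eq:value}
\end{equation}

\begin{lemma}[The Mode Gains the Least]
\label{lem:point}
Let $\Lambda_j=\lambda(t)\big(\psi_0(\theta_j)-\psi_0(t)\big)$. Then $\Lambda_j>0$ whenever
$0<\theta_j<t$, and $L_j\bar v_j\ge L_p\bar v_p+\Lambda_j$ almost everywhere.
\end{lemma}

\noindent{\bf Proof:} Differentiating (\ref{eq:speeds}) gives $\lambda'\sqrt t+\mu'=0$ and
$t\lambda'=u^2\phi(u)/\sqrt2$. Also $D_j\theta_j=1-\theta_j$, and $D_jt=-t$ for $j\ne p$. Write
$s=\theta_j$. For every $j$, including $j=p$, formula (\ref{eq:L}) becomes
\begin{equation}
L_j\bar v_j=\lambda\psi_0(s)+\mu\psi_1(s)-\frac{u^2\phi(u)}{\sqrt2}\big(\sqrt t-\sqrt s\big)
-\bar v_jD_j\log h .
\label{eq:four}
\end{equation}
Let $j\ne p$. Then $s<t$ and $s+t\le1$, so $s<1/2$ and $\sqrt{st}<1/2$. We compare (\ref{eq:four}) for
$j$ and for $p$.

For the first term, (\ref{eq:polar}) gives
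\[
\frac{\psi_0(s)-\psi_0(t)}{\sqrt t-\sqrt s}=\frac{1/2-\alpha}{\sqrt{st}}-\Big(A-\frac12\Big)
>\frac32-(m+2)\alpha\ge0 .
\]
Hence $\Lambda_j>0$.

The gain in the second term covers the loss in the third, because
\[
\frac{\mu\,(\psi_1(s)-\psi_1(t))}{\sqrt t-\sqrt s}
=\sqrt2\,u\,\Phi(u)\,(1-\alpha)\,\frac{\sqrt t+\sqrt s}{s\sqrt t}
\ge\frac u{\sqrt2}\ge\frac{u^2\phi(u)}{\sqrt2}.
\]
Here we used $\Phi(u)\ge1/2$, $1-\alpha\ge1/2$, $1/s\ge2$ and $u\phi(u)\le1$.

For the last term, Schur-convexity gives $D_p\log h\ge D_l\log h$ for all $l$. Since
$\sum_l\theta_lD_l=0$, it follows that $D_p\log h\ge0$. As $0\le\bar v_j\le\bar v_p$, we conclude that
$\bar v_jD_j\log h\le\bar v_pD_p\log h$.\done

\noindent{\bf Averaging over confidence levels.} Fix $0<\eta<1/8$. Let $\chi_0(s)$ be $0$ for
$s\le\eta^2$, be $1$ for $s\ge\eta$, and be $\log(s/\eta^2)/\log(1/\eta)$ in between. Put
$\chi(\theta)=\prod_l\chi_0(\theta_l)$ and $K=\{\theta:\min_l\theta_l\ge\eta^2\}$.

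Fix $0<\tau<1$. Let $\sigma:\mathbb R\to[0,1]$ be smooth, with $\sigma=0$ on $(-\infty,1-\tau]$ and
$\sigma=1$ on $[1,\infty)$. Put $\sigma_c=\sigma(c/u)$ if $\kappa>0$, and $\sigma_c=\one\{c>0\}$ if
$\kappa=0$. Define
\[
v_j^{c}=(1-\tau)\,\chi\,\big(\sigma_c\,c\sqrt{2\theta_j}+(1-\sigma_c)\kappa\big).
\]
These functions are nonnegative and Lipschitz. Condition (ii) of Lemma \ref{lem:shift} holds where
$c>u$, and condition (i) holds where $c\le u$. Moreover $|L_jv_j^c|=O(1+c^2)$, uniformly in $\theta$.
So Lemma \ref{lem:shift}, (\ref{eq:layers}) and Fatou's lemma give
\[
F/\eps\ge\sum_j\E\Big[\one_{B_j}\,L_j\!\int v_j^c\,\phi(c)\,dc\Big]-o(1).
\]

As $\tau\to0$, we have $\int\sigma_c\,c\,\phi(c)\,dc\to\phi(u)$ and
$\int(1-\sigma_c)\phi(c)\,dc\to\Phi(u)$ in $C^1[1/m,1]$, as functions of $t$. For $\kappa>0$ this follows
by substituting $c=ur$ and differentiating under the integral sign. For $\kappa=0$ both are identities.
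Hence $L_j\int v_j^c\phi(c)\,dc\to L_j(\chi\bar v_j)$ in $L^\infty$, and
\begin{equation}
F/\eps\ge\sum_j\E\big[\one_{B_j}\big(\chi\,L_j\bar v_j-\bar v_jD_j\chi\big)\big]-o(1).
\label{eq:avg}
\end{equation}

\noindent{\bf Removing the cutoff.} We have $D_j\theta_l\le0$ for $l\ne j$, and
$\bar v_j\le\sqrt{\theta_j}+\kappa$. Therefore
\[
\bar v_jD_j\chi\le\frac{\one\{\theta\in K,\ \theta_j\le\eta\}}{\log(1/\eta)}
\Big(\frac1{\sqrt{\theta_j}}+\frac\kappa{\theta_j}\Big).
\]
Multiply the inequality of Lemma \ref{lem:hardy} by $\sqrt n$ and use (\ref{eq:local}). Since
$F+k/n=O(\eps)$, we obtain
\[
\limsup_n\sum_j\E[\one_{B_j}\bar v_jD_j\chi]\le\frac{C'}{\log(1/\eta)},
\]
where $C'$ does not depend on $\eta$. By (\ref{eq:local}) and $R\le F$, the disjoint sets $B_j$ cover
$K$ up to mass $o(1)$. Now (\ref{eq:avg}) and Lemma \ref{lem:point} give
\begin{equation}
F/\eps\ge\E[\chi L_p\bar v_p]+\sum_j\E[\one_{B_j}\chi\Lambda_j]-\frac{C'}{\log(1/\eta)}-o(1).
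\label{eq:final}
\end{equation}
Drop the nonnegative sum, let $n\to\infty$, and then let $\eta\to0$. By (\ref{eq:value}) and bounded
convergence we obtain (\ref{eq:goal}). This proves the first assertion of the theorem.

\medskip\noindent{\bf Uniqueness of the ground truth.} Suppose that $F/\eps\to C(\kappa)$. Let $K'$ be a
compact subset of the open set $O_j=\{\theta\in\Delta^\circ:\theta_j<\theta_{(1)}\}$. On $K'$ the
function $\Lambda_j$ is bounded away from zero, and $\chi=1$ there for all small $\eta$. So
(\ref{eq:final}) forces $\Pr[\theta\in B_j\cap K']\to0$. Applying this to a compact neighborhood of $K'$
in $O_j$, and using (\ref{eq:local}), we get $\Pr[X\in S_j,\ X/n\in K']\to0$.

Since $X/n-\theta\to0$ in probability and $K'$ is arbitrary, $\Pr[X\in S_j,\ \theta\in O_j]\to0$.
Finally,
\[
\Pr[\ell_n(\theta)\ne p]\le F+\sum_j\Pr[X\in S_j,\ \theta\in O_j]\ \longrightarrow\ 0 .
\]
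\done

\subsection{Proof of Theorem \ref{thm:number}}
\label{app:number}

The function $G(N,k)$ is continuous in $N>0$. It lies between two constant multiples of
$(k+\sqrt N)/N$, and
\begin{equation}
G(\gamma N,k)\le\gamma^{-1/2}G(N,k)\qquad\text{for }\gamma\ge1.
\label{eq:scale}
\end{equation}
So $G(N,k)=\delta$ has a unique solution, and $N\to\infty$ and $k/N\to0$ as $\delta\to0$.

Fix $\gamma>1$. By Theorem \ref{thm:maj} and (\ref{eq:scale}), $F^M(\lceil\gamma N\rceil,k)\le\delta$
for small $\delta$. Hence $n^*\le n^M\le(1+o(1))N$.

For the converse, note that the histogram $ne_i$ is not in $S_j$ when $i\ne j$. Thus
$F^*(n,k)\ge\E\min_i\theta_i^n>0$, and so $n^*\to\infty$. By (\ref{eq:linear}), $k/n^*\to0$. Theorems
\ref{thm:maj} and \ref{thm:main} then give $G(n^*,k)\le(1+o(1))\delta$, and (\ref{eq:scale}) gives
$n^*\ge(1-o(1))N$.

Finally, $k\delta$ is of the order of $k^2/N+k/\sqrt N$. If $k\delta\to0$, then $k/\sqrt N\to0$ and
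$G(N,k)\sim C_0/\sqrt N$. If $k\delta\to\infty$, then $k/\sqrt N\to\infty$ and
$G(N,k)\sim C_1k/N$.\done

\subsection{Proof of Theorem \ref{thm:nec}}
\label{app:nec}

(a) Let the rule display the smallest level with more than $k$ ratings, and let $\ell\equiv1$. This rule
is valid, and it fails only if $X_1\le k$. By (\ref{eq:betabin}),
$F^*=O\big(((k+1)/n)^\alpha\big)$. By Theorem \ref{thm:maj}, $F^M$ is of the order of $(k+\sqrt n)/n$.
Both claims follow.

(b) By (a) we may assume that $\alpha\le1/2$. Let $W_1,\dots,W_m$ be independent standard exponential
variables. Put $g(x)=\arg\max_jx_j/W_j$ and $\ell(\theta)=\arg\max_j\theta_j/W_j$. The rule is valid for
$k=0$. For $\theta,\theta'\in\Delta$ with $\theta_j\theta_j'>0$, the probability over $W$ that both
points get the label $j$ is
\[
\Big(\sum_i\max\{\theta_i/\theta_j,\ \theta_i'/\theta_j'\}\Big)^{-1}
\ge\frac{\min\{\theta_j,\theta_j'\}}{\sum_i\max\{\theta_i,\theta_i'\}} .
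\]
Summing over $j$ shows that the two labels differ with probability at most $\|\theta-\theta'\|_1$. Take
$\theta'=X/n$ and average over $W$. This gives
\[
\sqrt n\,F^*(n,0)\le m\,\E\sqrt{\theta_1}
=\frac{\Gamma(\alpha+\frac12)\,\Gamma(A+1)}{\Gamma(\alpha+1)\,\Gamma(A+\frac12)}\le\sqrt{\pi(A+1)} .
\]

By Theorem \ref{thm:maj},
\[
\sqrt n\,F^M(n,0)\to C_0\ge(A-\tfrac12)\,\E\sqrt{\theta_{(1)}/\pi}.
\]
It remains to show that $A\theta_{(1)}\to\infty$ in probability as $A\to\infty$, uniformly in
$\alpha\le1/2$.

Write $\theta_j=Y_j/\sum_iY_i$, where the $Y_j$ are independent Gamma$(\alpha)$ variables. Their sum is
Gamma$(A)$, so $\sum_iY_i/A\to1$ in probability. For $b\ge1$ we have
$\Pr[Y_j>b]\ge\alpha e^{-b-1}/(b+1)$. Hence
\[
\Pr[\max_jY_j\le b]\le\exp\big(-Ae^{-b-1}/(b+1)\big)\to0 .
\]
Thus $C_0/\sqrt A\to\infty$ uniformly in $\alpha\le1/2$, and (b) follows.\done

\end{document}
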